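\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\ENVY}{\mathsf{ENVY}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Beating Random Allocation in Dynamic Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of $T$ indivisible items must be divided online among $n$ additive agents, whose values lie in $[0,1]$ and are chosen by a non-adaptive adversary. Giving each item to a uniformly random agent keeps envy sublinear in $T$ and is $1/n$-Pareto efficient ex-ante. Zeng and Psomas proved that, for fixed $n$ and $\eps>0$, no algorithm with sublinear envy is $(1/n+\eps)$-Pareto efficient.

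We ask how much envy the extra $\eps$ costs, and answer up to absolute constants. For all $n\ge2$ and $0<\eps\le 1-1/n$, and all sufficiently large $T$, the least expected envy compatible with $(1/n+\eps)$-Pareto efficiency ex-ante is
\[
\Theta\big(\min\{n\eps^3,\ \eps^2\}\cdot T\big).
\]
The earlier argument gave a lower bound that decays exponentially with $n$. The quadratic bound is attained by a memoryless rule, whose approximation of utilitarian welfare we show to be exactly optimal for its envy when items are divisible. The cubic bound is attained by letting agents earn a surplus and later donate it. Finally, if envy is replaced by the shortfall from the proportional share, then for fixed $n$, small $\eps$ and large $T$ the cost falls to $\Theta_n(\eps^{n+1}T)$.
\end{abstract}

\section{Introduction}

Items arrive one at a time, $T$ in total, and each must be given on the spot to one of $n$ agents. Agents have additive utilities, with a value in $[0,1]$ for each item. We want low \emph{envy}: no agent should value another bundle much more than her own. We also want approximate \emph{Pareto efficiency}. An outcome is $\alpha$-Pareto efficient if no allocation multiplies the utility of every agent by more than $1/\alpha$.

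On worst-case inputs, each goal is easy by itself. Giving every item to an agent who values it most is Pareto efficient, but may create envy close to $T$. Giving every item to a uniformly random agent has envy sublinear in $T$~\cite{BKPP18}, but ignores the values and is only $1/n$-Pareto efficient. Zeng and Psomas~\cite{ZP20} (see also the journal version~\cite{BKPPZ24}) showed that the goals conflict. For fixed $n$ and $\eps>0$, an algorithm with envy $o(T)$ cannot be $(1/n+\eps)$-Pareto efficient, even ex-ante and even against a non-adaptive adversary.

This theorem locates one endpoint of a tradeoff and says little about the rest. The calculation behind it, which~\cite{ZP20} makes explicit for an adaptive adversary, rules out envy below
\begin{equation}\label{eq:old}
\frac{\eps^2}{n^2\,(1+(n-1)\eps)\,(1+2/\eps)^{n-1}}\cdot T .
\end{equation}
For ten agents and $\eps=0.1$ this is less than $10^{-16}\,T$. A food bank would gladly accept far more envy than that in order to double its efficiency guarantee. So the known bound cannot tell a real obstacle from one that disappears under the slightest tolerance for envy. This leads to our question: \emph{How much envy must an online algorithm create in order to beat random allocation by a given margin?}

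\subsection{Our Contributions}

We determine the whole tradeoff, up to factors that depend on none of the parameters. Throughout, the adversary is non-adaptive, the algorithm knows $T$, and efficiency is measured ex-ante, as in the impossibility theorem of~\cite{ZP20}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n\ge2$ and $0<\eps\le1-1/n$. Let $\Delta=\min\{n\eps^3,\eps^2\}$.
\begin{enumerate}
\item[(a)] For every $T$, there is an algorithm that is $(1/n+\eps)$-Pareto efficient ex-ante and has expected envy at most $C\Delta T+2\sqrt{T\ln n}$ on every instance.
\item[(b)] If $T\ge\max\{2n,\,10^{11}/\Delta\}$, then every algorithm that is $(1/n+\eps)$-Pareto efficient ex-ante has expected envy more than $10^{-11}\Delta T$ on some instance.
\end{enumerate}
\end{theorem}

In other words, for $0<\delta\le1$ and large $T$, the best Pareto approximation available with expected envy $\delta T$ is
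\[
\frac1n+\Theta\Big(\sqrt[3]{\delta/n}+\sqrt{\delta}\Big).
\]
Doubling the guarantee of random allocation costs envy $\Theta(T/n^2)$. The curve changes its exponent at that point, from $3$ for smaller gains to $2$ for larger ones. We have not tried to optimize the constants.

The quadratic bound comes from a rule that looks only at the current item (Section~\ref{sec:warmup}). With divisible items it has envy at most $\delta T$ and obtains a $\frac1n+(1-\frac1n)(2\sqrt\delta-\delta)$ fraction of the optimal utilitarian welfare. No rule with that envy guarantees a larger fraction (Theorem~\ref{thm:welfare}).

The cubic bound (Section~\ref{sec:cubic}) therefore cannot come from a welfare guarantee. To see where it comes from, ignore constants and take two agents who value the first half of the items at $(1,\eps)$ and the second half at $(\eps,1)$. Tilt the first half towards agent~1 by only $\eps^2$. This costs agent~2 about $\eps^3T$ and gives agent~1 a surplus of about $\eps^2T$. The surplus pays for tilting the second half towards agent~2 by $\eps$. Agent~2 now holds a $1/2+\eps$ fraction of her total value, which by itself certifies $(1/2+\eps)$-Pareto efficiency. Our algorithm carries this out without knowing the agents' total values, which items matter to whom, or who will finish last.

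The lower bound (Section~\ref{sec:lower}) has to overcome the fact that envy is pairwise. In the instance of~\cite{ZP20}, each agent has one block of items that matters to her. The algorithm can favor each agent on her block and charge each favor to a different set of pairs. We force all these favors to share a single allowance. The agents are placed on a binary tree, and each one takes a small, increasing interest in the blocks of her descendants. A favor to a child must then be matched by a favor to the parent, so favors add up at the root.

Lastly, we explain the exponential in~\eqref{eq:old}, which is of order $\eps^{n+1}T$ for fixed $n$. It is the right answer for a weaker fairness notion. If agents compare themselves only with their proportional share, surplus can be passed along a chain of all $n$ agents, and it grows by a factor of order $1/\eps$ at each step. For fixed $n$, small $\eps$ and large $T$, the optimal shortfall is $\Theta_n(\eps^{n+1}T)$ (Theorem~\ref{thm:prop}). Table~\ref{tab} collects the results.

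\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Unfairness & Efficiency & Least unfairness per item & Reference\\ \hline
Envy & Pareto & $\Theta(\min\{n\eps^3,\eps^2\})$ & Theorem~\ref{thm:main}\\
Envy & Utilitarian & $\Theta(\eps^2)$ & Theorem~\ref{thm:welfare}\\
Proportional shortfall & Pareto & $\Theta_n(\eps^{n+1})$ (fixed $n$, small $\eps$) & Theorem~\ref{thm:prop}
\end{tabular}
\caption{The cost of a $(1/n+\eps)$-approximation ex-ante, as $T\to\infty$.}\label{tab}
\end{table}

\subsection{Related Work and Roadmap}

The closest work is that of Zeng and Psomas~\cite{ZP20,BKPPZ24}. We use their model and their efficiency measure, which they take from Ruhe and Fruhwirth~\cite{RF90}. Our lower bounds borrow two of their ideas: giving each agent one valuable block and a small value for everything else, and appending worthless items to enforce fairness on every prefix. The lower bound in Theorem~\ref{thm:prop} is essentially their argument; what is new there is the matching algorithm. We are not aware of earlier work that determines the tradeoff in this model beyond its endpoint.

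Envy on its own is well understood. For fixed $n$, its optimal growth is about $\sqrt T$ against an adaptive adversary~\cite{BKPP18}. Against a non-adaptive one, Halpern et al.~\cite{HPVX25} obtain $O(\sqrt{\log T})$ with high probability. Recent papers on adversarial arrivals~\cite{NT26,CTW26} concentrate on multiplicative relaxations of proportionality and envy-freeness.

Other work obtains efficiency by restricting the input. Gkatzelis, Psomas and Tan~\cite{GPT21} observe that exact proportionality essentially forces an equal split of every divisible item. For two agents with normalized total values, they give fair rules, including memoryless ones, with nearly optimal welfare. Nash welfare can be approximated given predictions of the total values~\cite{BGGJ22}, or given a bound on the ratios between an agent's nonzero values~\cite{YLGK24}. We assume only that values lie in $[0,1]$. Sinclair et al.~\cite{SJBY23} find an optimal envy-efficiency curve in a different model, where the resources are fixed and individuals arrive at random.

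\paragraph{Roadmap.}
Section~\ref{sec:prelim} reduces the problem to divisible items. Section~\ref{sec:upper} proves Theorem~\ref{thm:main}(a) and Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(b). Section~\ref{sec:prop} treats proportionality, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ agents and $T$ items. The values $v_{1t},\dots,v_{nt}\in[0,1]$ are revealed when item $t$ arrives, and the item must then be allocated irrevocably. The algorithm knows $n$ and $T$ and may randomize. The adversary knows the algorithm, but not its coin flips, and fixes the instance in advance.

For a set $S$ of items, let $v_i(S)=\sum_{t\in S}v_{it}$. Write $[t]=\{1,\dots,t\}$, $V_i(t)=v_i([t])$ and $V_i=V_i(T)$. Let $M_t=\max_iv_{it}$, so that $\OPT=\sum_tM_t$ is the optimal \emph{welfare} (sum of utilities). The \emph{leader} of item $t$ is the agent of least index with value $M_t$. We write $a^+=\max\{a,0\}$.

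\paragraph{Fairness and Efficiency.}
The envy of an allocation $A=(A_1,\dots,A_n)$ is $\ENVY(A)=\max_{i,j}\,(v_i(A_j)-v_i(A_i))$. Its \emph{shortfall} is $\max_i\,(V_i/n-v_i(A_i))^+$. A fractional allocation $x$ has $x_{it}\ge0$ and $\sum_ix_{it}=1$, and we put $v_i(x_j)=\sum_tv_{it}x_{jt}$.

A utility profile $u$ is \emph{$\alpha$-Pareto efficient} if there is no allocation $y$ with $\alpha\, v_i(y_i)>u_i$ for all $i$. An algorithm is $\alpha$-Pareto efficient \emph{ex-ante} if its expected utilities have this property on every instance. Our positive results allow $y$ to be fractional, and our negative results exhibit an integral $y$, so they hold under either convention. We will use two sufficient conditions for $\alpha$-Pareto efficiency:
\begin{equation}\label{eq:cert}
\textstyle\sum_iu_i\ge\alpha\cdot\OPT,\qquad\text{or}\qquad u_j\ge\alpha V_j\ \text{ for some agent } j.
\end{equation}

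\paragraph{Divisible vs Indivisible Items.}
A \emph{rule} is a deterministic online procedure that outputs a fractional allocation $x$. Its utilities are $u_i=v_i(x_i)$, and it is $\alpha$-Pareto efficient if they are so on every instance. A rule is \emph{$E$-envy-free} if
\[
\sum_{s\le t}v_{is}(x_{js}-x_{is})\le E\qquad\text{for all instances, all } i,j, \text{ and all } t\le T.
\]
It is \emph{$E$-proportional} if the same holds with $1/n$ in place of $x_{js}$. It suffices to check these conditions at $t=T$, since any prefix can be followed by worthless items.

\begin{lemma}\label{lem:reduce}
(a) If an algorithm has expected envy at most $E$ on every instance, then some $E$-envy-free rule has utilities equal to the algorithm's expected utilities. (b) For every $E$-envy-free rule, some algorithm has expected utilities equal to the rule's utilities and expected envy at most $E+2\sqrt{T\ln n}$. Both statements also hold for shortfall and $E$-proportionality.
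\end{lemma}

\begin{proof}
(a) Let $x_{it}$ be the probability that $i$ receives item $t$. It depends only on the first $t$ items, and $v_i(x_j)-v_i(x_i)=\mathbb E[v_i(A_j)-v_i(A_i)]\le E$.

(b) Give item $t$ to agent $i$ with probability $x_{it}$, independently across items. Each of the $n^2$ differences $v_i(A_j)-v_i(A_i)$ has mean at most $E$ and is a sum of $T$ independent terms in $[-1,1]$. By Hoeffding's lemma and the standard bound on a maximum of subgaussian variables, the largest upward deviation has expectation at most $\sqrt{2T\ln(n^2)}$. The same arguments apply to shortfall.
\end{proof}

From now on we work with rules. A rule is deterministic, so a non-adaptive adversary can simulate it. We may therefore build a hard instance by reacting to the shares $x_{it}$.

\section{When a Little Envy Buys Efficiency}\label{sec:upper}

\subsection{Warm-up: Water-Filling}\label{sec:warmup}

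An agent who cares little for an item can be given a much smaller share of it without becoming very envious. The following rule makes full use of this, one item at a time. Its shares have the classical water-filling form from information theory~\cite{CT06}.

\begin{algo}[Water-Filling, with parameter $0<\delta\le1$]\label{alg:water}
If $M_t=0$, split item $t$ equally. Otherwise let $w_i=v_{it}/M_t$. Give the leader a share $\lambda$, and give every other agent $i$ the share $(\lambda-\delta/w_i)^+$, read as $0$ if $w_i=0$. Here $\lambda>0$ is the unique number for which the shares sum to $1$.
\end{algo}

\begin{theorem}\label{thm:welfare}
Algorithm~\ref{alg:water} is $\delta T$-envy-free, and its welfare is at least
\[
\Big(\tfrac1n+\big(1-\tfrac1n\big)\big(2\sqrt\delta-\delta\big)\Big)\cdot\OPT .
\]
No $\delta T$-envy-free rule guarantees a larger fraction of $\OPT$.
\end{theorem}

\begin{proof}
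No share exceeds $\lambda$, and $w_i(\lambda-x_{it})\le\delta$ for every $i$. So each item adds at most $\delta$ to any pairwise envy.

Fix an item with $M_t>0$, and let $m$ be the number of non-leaders with a positive share. If $m=0$, the item contributes $M_t$ to the welfare. Otherwise let $\mu$ be the mean of their $w_i$. By convexity of $1/w$, we have $(m+1)\lambda\ge1+\delta m/\mu$. Hence
\[
\sum_iw_ix_{it}=\lambda(1+m\mu)-m\delta\ \ge\ \frac{1+m(\mu+\delta/\mu-\delta)}{m+1}\ \ge\ \frac{1+m(2\sqrt\delta-\delta)}{m+1}.
\]
Since $2\sqrt\delta-\delta\le1$, the last expression is smallest at $m=n-1$. Multiplying by $M_t$ and summing over items gives the guarantee.

For tightness, present $T$ copies of $(1,\sqrt\delta,\dots,\sqrt\delta)$, and let $p$ be the average share of agent~1. Some other agent has average share at most $\frac{1-p}{n-1}$. Her envy constraint gives $p\le\frac1n+(1-\frac1n)\sqrt\delta$. The welfare ratio $p+(1-p)\sqrt\delta$ is then at most the stated fraction.
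\end{proof}

\subsection{Beyond Welfare: Earning and Donating}\label{sec:cubic}

\begin{theorem}\label{thm:cubic}
If $0<n\eps\le10^{-13}$, there is a $(1/n+\eps)$-Pareto efficient rule that is $O(n\eps^3T)$-envy-free. The hidden constant is absolute.
\end{theorem}

We begin with two lemmas, which are used again in Section~\ref{sec:prop}. For agents $i\ne j$ and $\theta>0$, let
\[
Q_{ij\theta}=\{t: v_{it}\le\theta v_{jt}\}.
\]
Membership in this set is known as soon as an item arrives. The first lemma says that if some bundle is precious to $j$ and cheap to $i$, then so is $Q_{ij\theta}$, for a wide range of $\theta$.

\begin{lemma}\label{lem:threshold}
Suppose that $V_i,V_j>0$ and that a fractional allocation $y$ has $v_j(y_j)\ge(1-\rho)V_j$ and $v_i(y_j)\le\nu V_i$. Let $\kappa=\theta V_j/V_i$. Then
\[
v_i(Q_{ij\theta})\le(\nu+\kappa\rho)V_i\qquad\text{and}\qquad v_j([T]\setminus Q_{ij\theta})\le(\rho+\nu/\kappa)V_j .
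\]
\end{lemma}

\begin{proof}
For $t\in Q_{ij\theta}$ we have $v_{it}\le v_{it}y_{jt}+\theta v_{jt}(1-y_{jt})$. For the other items we have $v_{jt}\le v_{jt}(1-y_{jt})+v_{it}y_{jt}/\theta$. Sum each inequality over its items.
\end{proof}

The second lemma handles agents with very small total value. Given $\tau>0$, say that agent $i$ \emph{yields} item $t$ if she is not its leader and $V_i(t)\le\tau$. The items that she yields are worth at most $\tau$ to her in total. Let $Y_t$ be the number of agents who yield item $t$.

\begin{lemma}\label{lem:small}
Suppose that exactly $k$ agents have $V_i\le\tau$, and that at least one of them has $V_i\le\tau/2$. Then $\sum_tY_tM_t\ge\frac k2\OPT$.
\end{lemma}

\begin{proof}
These $k$ agents yield every item that they do not lead, so $Y_t\ge k-1$. This suffices if $k\ge2$. If $k=1$, another agent has total value above $\tau$, so $\OPT>\tau$. The items led by the one small agent contribute at most $\tau/2$ to $\OPT$, and she yields all the others.
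\end{proof}

Our rule uses the parameters
\begin{gather*}
\eta=n\eps,\qquad L=T/n,\qquad \tau=\eta^2L,\qquad \rho=1250\,\eta,\\
\xi=\frac{180\rho^2}{n\eta},\qquad \beta=8400\,n\xi\eps,\qquad
\mathcal T=\Big\{\frac{80\rho}{n}\,\eta^{k}:k=-3,\dots,3\Big\}.
\end{gather*}
Thus $\xi$ is a constant multiple of $\eps$, and $\beta$ is a constant multiple of $\eps\eta$. From $\eta\le10^{-13}$ we get $\beta\le\eps/4$ and $\rho\le1/8$.

The \emph{overlap} of agent $i$ on item $t$ is $\sum_{j\ne i}v_{jt}$ if she is its leader, and $v_{it}$ otherwise. Let $O_i(t)$ be her total overlap on $[t]$. She is \emph{solvent} at time $t$ if $O_i(t)\le40\rho L$. Solvency, once lost, is never regained.

\begin{algo}[Earn and Donate]\label{alg:earn}
When item $t$ arrives, determine the following for each agent $i$.
\begin{enumerate}
\item She \emph{earns} if she is solvent and is the leader.
\item She \emph{yields} if she is not the leader and $V_i(t)\le\tau$.
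\item She \emph{donates} if she is solvent and there are $j\ne i$ and $\theta\in\mathcal T$ with $t\in Q_{ij\theta}$ and $v_i(Q_{ij\theta}\cap[t])\le\xi\, V_i(t)$.
\end{enumerate}
Let $s_{it}=\beta\cdot\one[i\text{ earns}]-40\eps\cdot\one[i\text{ yields}]-1200\eps\cdot\one[i\text{ donates}]$, and set $x_{it}=\frac1n+s_{it}-\frac1n\sum_js_{jt}$.
\end{algo}

The shares sum to $1$. If $D_t$ agents donate on item $t$, then
\begin{equation}\label{eq:share}
x_{it}\ \ge\ \frac1n-\beta-40\eps\,\one[i\text{ yields}]-1200\eps\,\one[i\text{ donates}]+\frac{40\eps\,Y_t+1200\eps\,D_t}{n}.
\end{equation}
In particular $x_{it}\ge1/n-1241\eps>0$, so the rule is well defined.

Let $t_i^*$ be the last time at which $i$ is solvent, or $0$ if there is none. The items on which she donates because of a given pair $(j,\theta)$ are worth at most $\xi V_i(t^*_i)$ to her; to see this, apply the condition at the last such item. There are at most $7n$ pairs, so
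\begin{equation}\label{eq:donate}
1200\eps\cdot v_i(\{t: i\text{ donates}\})\ \le\ \beta\,V_i(t_i^*)\ \le\ \beta V_i .
\end{equation}

\begin{lemma}\label{lem:fair}
Algorithm~\ref{alg:earn} is $O(n\eps^3T)$-envy-free.
\end{lemma}

\begin{proof}
Let $i\ne j$. Since $x_{jt}-x_{it}=s_{jt}-s_{it}$, inequality~\eqref{eq:donate} gives
\[
v_i(x_j)-v_i(x_i)\le\beta\,v_i(\{t:j\text{ earns}\})+40\eps\tau+\beta\big[V_i(t_i^*)-v_i(\{t:i\text{ earns}\})\big].
\]
Agent $j$ earns only on items that she leads while solvent, so $v_i(\{t:j\text{ earns}\})\le O_j(t_j^*)$. The bracket is the value to $i$ of the items in $[t^*_i]$ that she does not lead, which is at most $O_i(t_i^*)$. The envy is therefore at most $80\beta\rho L+40\eps\tau=O(\eps\eta^2L)=O(n\eps^3T)$.
\end{proof}

\begin{lemma}\label{lem:efficient}
Algorithm~\ref{alg:earn} is $\alpha$-Pareto efficient for $\alpha=1/n+\eps$.
\end{lemma}

\begin{proof}
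Suppose that $\alpha v_i(y_i)>u_i$ for all $i$. We will establish one of the conditions in~\eqref{eq:cert}, which is a contradiction. Every $V_i$ is positive, and $u_i\ge(1/n-1241\eps)V_i$ gives
\begin{equation}\label{eq:separated}
v_i(y_i)\ge\frac{1-1241\eta}{1+\eta}V_i\ge(1-\rho)V_i .
\end{equation}
Summing, $(1-\rho)\sum_iV_i\le\OPT$. In particular, $\sum_iV_i\le2\,\OPT\le2nL$.

\emph{Case 1: at least $n/10$ agents have $V_i\le\tau/2$.}
Lemma~\ref{lem:small} gives $\sum_tY_tM_t\ge\frac n{20}\OPT$. Count only the value that goes to leaders, who never yield. By~\eqref{eq:share} and~\eqref{eq:donate},
\[
\sum_iu_i\ge\Big(\frac1n-\beta\Big)\OPT-\beta\sum_iV_i+2\eps\,\OPT\ge\Big(\frac1n+2\eps-3\beta\Big)\OPT\ge\alpha\,\OPT .
\]

\emph{Case 2: fewer than $n/10$ agents have $V_i\le\tau/2$.}
Fewer than $n/10$ agents have $V_i>20L$. Also,
\[
\sum_iO_i(T)=2\Big(\sum_iV_i-\OPT\Big)\le2\rho\sum_iV_i\le4\rho nL,
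\]
so fewer than $n/10$ agents ever become insolvent. Call an agent \emph{regular} if she is always solvent and $\tau/2<V_i\le20L$. The number $r$ of regular agents exceeds $0.7n$, and in particular $r\ge2$.

Let $t_i$ be the first time at which $V_i(t)\ge V_i/2$, and sort the regular agents by $t_i$. Call the first $\lceil r/2\rceil\ge n/3$ of them \emph{early}, and the other $\lfloor r/2\rfloor\ge r/3\ge n/5$ \emph{late}. By~\eqref{eq:separated}, $\sum_{j\ne i}v_i(y_j)/V_i\le\rho$ for each $i$. So there is a late agent $j$ for whom the average of $v_i(y_j)/V_i$ over early agents $i$ is at most $5\rho/n$. At least half of the early agents, hence at least $n/6$ agents, then satisfy $v_i(y_j)\le(10\rho/n)V_i$.

Fix one such $i$. Both $V_i/V_j$ and $V_j/V_i$ are at most $40/\eta^2\le\eta^{-3}$. Hence some $\theta\in\mathcal T$ puts $\kappa=\theta V_j/V_i$ in the interval $[80\rho/n,\ 80\rho/(n\eta)]$. By Lemma~\ref{lem:threshold},
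\[
v_i(Q_{ij\theta})\le\Big(\frac{10\rho}n+\frac{80\rho^2}{n\eta}\Big)V_i\le\frac{\xi V_i}{2},
\qquad
v_j([T]\setminus Q_{ij\theta})\le\Big(\rho+\frac18\Big)V_j\le\frac{V_j}4 .
\]
For $t\ge t_j\ge t_i$ we have $V_i(t)\ge V_i/2$. So $i$ donates on every item of $Q_{ij\theta}$ from time $t_j$ on. The items from $t_j$ on are worth at least $V_j/2$ to $j$, so $i$ donates on items worth at least $V_j/4$ to $j$.

Summing over these agents $i$ gives $\sum_tD_tv_{jt}\ge nV_j/24$. By~\eqref{eq:share} and~\eqref{eq:donate},
\[
u_j\ge\Big(\frac1n-2\beta-40\eps+50\eps\Big)V_j\ge\alpha V_j.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:fair} and~\ref{lem:efficient} prove Theorem~\ref{thm:cubic}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $n\eps\le10^{-13}$, then $\Delta=n\eps^3$, and we use Algorithm~\ref{alg:earn}. Otherwise $\eps^2\le10^{13}\Delta$, and we use Algorithm~\ref{alg:water} with $\sqrt\delta=\eps/(1-1/n)$. Then $\delta\le4\eps^2$ and $2\sqrt\delta-\delta\ge\sqrt\delta$, so the welfare is at least $(1/n+\eps)\OPT$. In both cases, Lemma~\ref{lem:reduce}(b) turns the rule into an algorithm.
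\end{proof}

\section{When a Little Envy is Not Enough}\label{sec:lower}

One construction gives both parts of the lower bound. We will apply it to a subset of the agents, so we allow the rule to leave part of an item unallocated. It is also convenient to allow values up to $2$.

\begin{proposition}\label{prop:core}
Let $k\ge2$ and $0<\eta\le1/2$, let $L\ge2/\eta$ be an integer, and let $0<E\le\eta^3L/(10^4k)$. Consider a rule for $k$ agents, with $\sum_ix_{it}\le1$, that is $E$-envy-free on all sequences of at most $7kL$ items with values in $[0,2]$. Then one such sequence can be partitioned into blocks $B_i$, one per agent, so that for all $i$,
\[
v_i(B_i)\ge L/2\qquad\text{and}\qquad u_i\le\frac{1+20\eta}{k}\,v_i(B_i).
\]
\end{proposition}

\subsection*{The Construction}

Put
\[
\sigma=\eta/k,\qquad N=kL,\qquad D=E/\sigma\le\eta^2L/10^4,\qquad \bar x_t=\frac1k\sum_ix_{it}\le\frac1k .
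\]
Every value has the form $v_{it}=\sigma+e_{it}$. The \emph{extra value} $e_{it}$ is zero except where specified below. We write $x_i(S)=\sum_{t\in S}x_{it}$ for the quantity of $S$ that agent $i$ receives.

Take the binary tree on nodes $1,\dots,k-1$ in which the children of $c$ are $2c$ and $2c+1$, when these exist. Let
\[
h(c)=\lfloor\log_2(k-1)\rfloor-\lfloor\log_2c\rfloor,\qquad q_c=(h(c)+2)^{-2}.
\]
The nodes on a path from the root have distinct values of $h$, and $\prod_{m\ge2}(1-m^{-2})=1/2$. So along any such path,
\begin{equation}\label{eq:path}
\sum q_c\le1,\qquad\prod(1-q_c)\ge\frac12,\qquad\prod(1+q_c)\le2 .
\end{equation}
At most $k2^{-h}$ nodes have $h(c)=h$. So over the whole tree,
\begin{equation}\label{eq:tree}
\sum_cq_c^{-2}\le k\sum_{h\ge0}(h+2)^42^{-h}=598k .
\end{equation}

The adversary appoints agents to nodes as it goes, and we identify an appointed agent with her node. It appoints any agent to the root and calls $\textsc{Visit}(1)$. Let $I_c$ be the interval of items presented during $\textsc{Visit}(c)$, with $I_c=\emptyset$ if node $c$ does not exist. Let $W_c=I_{2c}\cup I_{2c+1}$. The \emph{excess} of $c$ is
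\[
X_c=\sum_te_{ct}(x_{ct}-\bar x_t),
\]
where the sum is over the items presented so far.

\medskip
\noindent$\textsc{Visit}(c)$:
\begin{enumerate}
\item If node $2c$ exists, set the extra value of $c$ to $\eta q_c^2$. Appoint any unappointed agent to $2c$, and call $\textsc{Visit}(2c)$.
\item If node $2c+1$ exists, set the extra value of $c$ to $\eta q_c$. Among the unappointed agents, appoint to $2c+1$ one who received the largest quantity of $I_{2c}$. Call $\textsc{Visit}(2c+1)$.
\item Set the extra value of $c$ to $\mu_c$, defined as $1$ minus the sum of the current extra values of her strict ancestors. Present her block $B_c$ as follows. First present $L+\lceil q_c|W_c|\rceil$ items. Then add \emph{overtime} items to $B_c$, one at a time, as long as $X_c>\sigma|B_c|$ and fewer than $N$ overtime items have been used in the whole construction.
\item Set the extra value of $c$ to $0$ for good.
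\end{enumerate}
When $\textsc{Visit}(1)$ ends, at time $t_1$, exactly one agent $z$ is unappointed. Set her extra value to $1$ and present a final block $B_z$ of $N$ items, ending at time $t_2$. Below, $c$ always ranges over the tree, and $X_c$ denotes the final excess.

By~\eqref{eq:path}, $\eta\le1-\eta\le\mu_c\le1$. So all values lie in $[0,2]$, and the values of $c$ are nondecreasing until the end of $I_c$. The values of $z$ are nondecreasing throughout. The choice of $\mu_c$ ensures that
\begin{equation}\label{eq:unit}
\sum_ce_{ct}=1\qquad\text{for all }t\le t_1 .
\end{equation}
If $B_c$ has $o_c$ overtime items, then $|I_c|\le(1+q_c)(|I_{2c}|+|I_{2c+1}|)+2L+o_c$. By~\eqref{eq:path}, $t_1\le2\sum_c(2L+o_c)\le6N$. Hence $t_2\le7N$, and the envy constraints hold at all times.

\subsection*{Favors Add Up}

We first show that an agent whose values have never decreased cannot be far behind anyone in quantity.

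\begin{lemma}\label{lem:abel}
If $v_{i1}\le\dots\le v_{it}$, then $x_j([t])-x_i([t])\le D$ for every agent $j$.
\end{lemma}

\begin{proof}
Let $f(s)=\sum_{r\le s}v_{ir}(x_{jr}-x_{ir})\le E$. Summation by parts gives
\[
x_j([t])-x_i([t])=\frac{f(t)}{v_{it}}+\sum_{s<t}f(s)\Big(\frac1{v_{is}}-\frac1{v_{i,s+1}}\Big)\le\frac E{v_{i1}}\le D.\qedhere
\]
\end{proof}

We measure favors against agent $z$. Let
\[
G_c(S)=x_c(S)-x_z(S),\qquad P_c=\sum_te_{ct}(x_{ct}-x_{zt}).
\]
By Lemma~\ref{lem:abel}, $G_c([t])\le D$ for every $c$ and $t$. This limits each agent separately. The next lemma, which is the heart of the proof, gives a bound of the same order for all agents together.

\begin{lemma}\label{lem:favors}
$\sum_cP_c\le2400D$.
\end{lemma}

\begin{proof}
Let $b_c=G_c(I_c)$, with $b_c=0$ for a missing node. Fix $c$, write $q=q_c$, and define
\[
F_1=2E+\eta q^2G_c(I_{2c}),\qquad F_2=F_1+\eta q\,G_c(I_{2c+1}),\qquad F_3=F_2+\mu_cG_c(B_c).
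\]
These are the values of $F(t)=2E+\sum_{s\le t}e_{cs}(x_{cs}-x_{zs})$ after steps 1, 2 and 3 of $\textsc{Visit}(c)$. In particular $F_3=P_c+2E$. The envy constraint of $c$ towards $z$ gives $F(t)\ge E-\sigma G_c([t])\ge0$. So $F_1,F_2,F_3\ge0$.

Let $d$ be a child of $c$, and let $t$ be the end of $I_d$. Apply the envy constraint of $c$ towards $d$, and then Lemma~\ref{lem:abel} with $i=d$:
\[
\sum_{s\le t}e_{cs}(x_{ds}-x_{cs})\le E+\sigma\big(x_c([t])-x_d([t])\big)\le2E .
\]
Equivalently, $F(t)\ge\sum_{s\le t}e_{cs}(x_{ds}-x_{zs})$. For $d=2c$, the right side is $\eta q^2b_{d}$. For $d=2c+1$, it is $\eta q^2G_d(I_{2c})+\eta q\,b_d$. In that case $G_d(I_{2c})\ge0$, because $z$ was a candidate when $d$ was appointed. Together with $F_1,F_2\ge0$, this shows that
\[
F_1\ge\eta q^2\,b_{2c}^+\qquad\text{and}\qquad F_2\ge\eta q\,b_{2c+1}^+ ,
\]
whether or not the children exist. Using $\eta\le\mu_c\le1$, we obtain
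\begin{align*}
b_c+\frac{2E}{\eta q^2}
&=\frac{F_1}{\eta q^2}+\frac{F_2-F_1}{\eta q}+\frac{F_3-F_2}{\mu_c}\\
&=(1-q)\frac{F_1}{\eta q^2}+\Big(1-\frac{\eta q}{\mu_c}\Big)\frac{F_2}{\eta q}+\frac{F_3}{\mu_c}
\ \ge\ (1-q)\big(b_{2c}^++b_{2c+1}^+\big)+(P_c+2E).
\end{align*}
Replace $b_c$ by $b_c^+$ on the left. Multiply by $\omega_c=\prod_a(1-q_a)$, where $a$ ranges over the strict ancestors of $c$, and sum over $c$. Every $b^+$ term cancels except that of the root. By~\eqref{eq:tree} and $kE/\eta=D$,
\[
\sum_c\omega_c(P_c+2E)\le b_1^++\frac{2E}\eta\sum_cq_c^{-2}\le D+1196D .
\]
The lemma follows because $P_c+2E\ge0$ and $\omega_c\ge1/2$.
\end{proof}

An agent who was favored can later afford to fall behind $z$. Since the favors are small in total, $z$ cannot get far ahead of the average. Let
\[
Z(t)=\sum_{s\le t}(x_{zs}-\bar x_s)=-\frac1k\sum_cG_c([t]).
\]

\begin{lemma}\label{lem:z}
For $t_1\le t\le t_2$, we have $-D\le Z(t)\le\eta L/4$.
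\end{lemma}

\begin{proof}
The lower bound follows from $G_c([t])\le D$. For $t\ge t_1$, the envy constraint of $c$ towards $z$ reads $-\sigma G_c([t])\le P_c+E$. Summing over $c$ gives $\eta Z(t)\le2400D+kE\le2401D\le\eta^2L/4$.
\end{proof}

\begin{lemma}\label{lem:overtime}
Every node satisfies $X_c\le\sigma|B_c|$.
\end{lemma}

\begin{proof}
It suffices to show that $\sum_co_c<N$, since then no block was cut short by the overtime limit.

Suppose $o_c>0$. Before the last item of $B_c$, the excess of $c$ was above $\sigma(|B_c|-1)$, and that item lowered it by at most $1/k$. Since $|B_c|\ge L+o_c$ and $\sigma(L-1)\ge1/k$, we get $X_c\ge\sigma o_c$. Thus $\sigma o_c\le X_c^+$ for every $c$.

By~\eqref{eq:unit} and Lemmas~\ref{lem:favors} and~\ref{lem:z},
\[
\sum_cX_c=\sum_cP_c+Z(t_1)\le2400D+\eta L/4 .
\]
Averaging the envy constraints of $c$ towards all $k$ agents at time $t_1$ gives
\[
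X_c\ge-E-\sigma\big(G_c([t_1])+Z(t_1)\big)\ge-2E-\sigma\eta L/4 .
\]
Combining the three bounds, and using $\eta\le1/2$ and $D\le\eta^2L/10^4$,
\[
\sigma\sum_co_c\le\sum_cX_c^+\le2400D+\frac{\eta L}4+2\eta D+\frac{\eta^2L}4\le\frac{\eta L}2=\frac{\sigma N}2 .\qedhere
\]
\end{proof}

\subsection*{Completing the Proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Agent $z$ receives a total quantity of at most $7N/k+Z(t_2)$. By Lemma~\ref{lem:abel}, nobody exceeds her quantity by more than $D$. So every agent receives a quantity of at most $8L$, and the base value $\sigma$ contributes at most $8\sigma L=8\eta L/k$ to her utility.

For a node $c$, we have $|B_c|\ge L$ and $|B_c|\ge q_c|W_c|$. By Lemma~\ref{lem:overtime},
\[
u_c\le\frac{8\eta L}k+X_c+\frac{\mu_c|B_c|+\eta q_c|W_c|}k\le\frac{\mu_c+10\eta}{k}\,|B_c| .
\]
Since $v_c(B_c)\ge\mu_c|B_c|$ and $\mu_c\ge1/2$, both claims hold for $c$. For agent $z$, we have $v_z(B_z)\ge N$, and Lemma~\ref{lem:z} gives
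\[
u_z\le\frac{8\eta L}k+\frac Nk+Z(t_2)-Z(t_1)\le(1+5\eta)\frac Nk.\qedhere
\]
\end{proof}

If $n$ is much larger than $1/\eps$, the adversary first disposes of the spare agents, using one item of very small value for each.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $E_0=10^{-11}\Delta T\ge1$. By Lemma~\ref{lem:reduce}(a), it suffices to show that no $E_0$-envy-free rule is $(1/n+\eps)$-Pareto efficient. Set
\[
k=\min\{n,\lceil20/\eps\rceil\},\qquad\eta=k\eps/42\le1/2,\qquad L=\lfloor T/(14k)\rfloor .
\]
Then $\Delta\le k\eps^3$. Also $T\ge10^{11}/\eps^2\ge14k$, so $L\ge T/(28k)$ and
\begin{equation}\label{eq:params}
\frac{\eta^3L}{10^4k}\ge\frac{k\eps^3T}{28\cdot42^3\cdot10^4}\ge4E_0 .
\end{equation}
Since $E_0\ge1$, this gives $L\ge10^4k/\eta$. Hence $L\ge2/\eta$ and $L\ge10/\eps$.

\emph{Retiring agents.} For $t=1,\dots,n-k$, present an item worth $2^{t-n}$ to each agent who has not retired and $0$ to the others. After it is allocated, retire an unretired agent of least utility, and let her block be this item. At that moment, at least $k+1$ unretired agents agree on all values so far, and these values total less than $2\cdot2^{t-n}$. So her utility is less than a $2/(k+1)$ fraction of the value of her block. This phase occurs only if $k=\lceil20/\eps\rceil$, so the fraction is at most $\eps/10$. Retired agents value all later items at $0$.

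\emph{The remaining agents.} The first $n-k$ items are worth at most $1$ in total to each of the $k$ remaining agents. So their envy on the subsequent items alone never exceeds $E_0+1$. Run the adversary of Proposition~\ref{prop:core} on these agents, presenting each of its values divided by $2$. In its units the rule is $4E_0$-envy-free, so the proposition applies by~\eqref{eq:params}. At most $n+7kL\le T$ items are used, and we make the rest worthless. In the true units, each remaining agent has $v_i(B_i)\ge L/4$ and
\[
\frac{u_i}{v_i(B_i)}\le\frac{1+20\eta}k+\frac4L\le\Big(\frac1n+\frac\eps{20}\Big)+\frac{20\eps}{42}+\frac{2\eps}5<\frac1n+\eps .
\]
Giving each of the $n$ agents her block shows that the rule is not $(1/n+\eps)$-Pareto efficient.
\end{proof}

\section{When Proportionality Replaces Envy}\label{sec:prop}

Algorithm~\ref{alg:earn} reinvests surplus once, and Theorem~\ref{thm:main}(b) shows that under envy nothing more can be gained. The obstacle is the bystander: agent $z$ objects to favors between others even if they cost her nothing. Under proportionality she does not object, and surplus can be reinvested $n-1$ times.

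\begin{theorem}\label{thm:prop}
For every $n\ge2$ there are $\eps_n,c_n,C_n>0$ such that the following holds for all $0<\eps\le\eps_n$ and $T\ge n$. Some $C_n\eps^{n+1}T$-proportional rule is $(1/n+\eps)$-Pareto efficient, and no $c_n\eps^{n+1}T$-proportional rule is.
\end{theorem}

By Lemma~\ref{lem:reduce}, the same bounds hold for the expected shortfall with indivisible items, with $2\sqrt{T\ln n}$ added to the upper bound. The lower bound follows~\cite{ZP20} and is in Appendix~\ref{app:prop}. For the upper bound, reset the parameters to
\begin{gather*}
\tau=\eps^nT,\qquad\rho=26n^3\eps,\qquad\mathcal T=\{8n\rho\,\eps^k: k\in\mathbb Z,\ |k|\le n+1\},\\
\xi=2n\Big(\rho+\frac{8n\rho^2}\eps\Big),\qquad\gamma=n|\mathcal T|\xi,\qquad\beta_m=12n\eps\,\gamma^{\,n-m}\quad(0\le m\le n).
\end{gather*}
Then $\gamma=O_n(\eps)$, $\beta_1=O_n(\eps^2)$ and $\beta_0=O_n(\eps^{n+1})$. Choose $\eps_n$ small enough that $\gamma\le1/2$, $\rho\le1/(8n)$ and $n^2\beta_1\le\eps$.

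\begin{algo}[Cascade]\label{alg:cascade}
Let $R_{i,0}(t)=T$. For $m\ge1$, let $R_{i,m}(t)$ be the value to $i$ of the items in $[t]$ on which she has received a level-$m$ transfer. Split item $t$ equally, and then adjust the shares as follows.
\begin{enumerate}
\item Each agent who yields item $t$ passes a share $4\eps$ to the leader.
\item For $m=1,\dots,n$ in order, and for all $i\ne j$, agent $i$ passes a share $\beta_m$ to agent $j$ (a \emph{level-$m$ transfer}) if some $\theta\in\mathcal T$ has $t\in Q_{ij\theta}$ and $v_i(Q_{ij\theta}\cap[t])\le\xi R_{i,m-1}(t)$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:prop}, upper bound]
An agent passes on at most $4\eps+2n\beta_n\le25n^2\eps<1/n$ of any item, so all shares are nonnegative.

As in~\eqref{eq:donate}, the level-$m$ transfers made by $i$ cost her at most
\[
\beta_m\cdot n|\mathcal T|\xi R_{i,m-1}(T)=\beta_{m-1}R_{i,m-1}(T).
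\]
For $m\ge2$, this is covered by what she receives at level $m-1$. Her level-1 transfers also cost at most $n\beta_1V_i$. So her net gain from step~2, over all items, is at least
\begin{equation}\label{eq:net}
\beta_nR_{i,n}(T)-\min\{\beta_0T,\ n\beta_1V_i\}.
\end{equation}
Her shortfall is therefore at most $4\eps\tau+\beta_0T=O_n(\eps^{n+1}T)$.

Let $\alpha=1/n+\eps$, and suppose that $\alpha v_i(y_i)>u_i$ for all $i$. As in~\eqref{eq:separated}, $v_i(y_i)\ge(1-\rho)V_i$, and so $v_i(y_j)\le\rho V_i$ for $j\ne i$. We again derive one of the conditions in~\eqref{eq:cert}.

Suppose first that some $V_i\le\tau/2$. By Lemma~\ref{lem:small}, the allocation given by the equal split and step~1 alone has welfare at least $(1/n+2\eps)\OPT$. By~\eqref{eq:net}, step~2 lowers the welfare by at most $n\beta_1\sum_iV_i\le n^2\beta_1\OPT\le\eps\,\OPT$. So the welfare is at least $\alpha\,\OPT$.

Otherwise, every ratio $V_j/V_i$ is at most $2\eps^{-n}\le\eps^{-(n+1)}$. For each pair $i\ne j$, some $\theta\in\mathcal T$ then has $\theta V_j/V_i\in[8n\rho,\,8n\rho/\eps]$. Write $Q_{ij}$ for the corresponding set. Lemma~\ref{lem:threshold} gives
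\begin{equation}\label{eq:pairs}
v_i(Q_{ij})\le\frac{\xi V_i}{2n},\qquad v_j([T]\setminus Q_{ij})\le\frac{V_j}{4n}.
\end{equation}

We order the agents by a moving knife, in the manner of Dubins and Spanier~\cite{DS61}. Let $t_0=1$. For $m=1,\dots,n$, let $t_m$ be the first time at which an agent $j\notin\{\pi(1),\dots,\pi(m-1)\}$ has $V_j(t)\ge mV_j/n$, and let $\pi(m)$ be such an agent. Then $t_{m-1}\le t_m$. Moreover, $j=\pi(m)$ has $V_j(t_{m-1}-1)\le(m-1)V_j/n$, so she values the items $t_{m-1},\dots,t_m$ at $V_j/n$ or more.

We claim that $R_{j,m}(t_m)\ge V_j/(2n)$ for $j=\pi(m)$. Let $i=\pi(m-1)$, or let $i$ be any agent other than $j$ if $m=1$. By induction, or because $R_{i,0}=T$, we have $R_{i,m-1}(t)\ge V_i/(2n)$ for all $t\ge t_{m-1}$. By~\eqref{eq:pairs}, agent $i$ makes a level-$m$ transfer to $j$ on every item of $Q_{ij}$ from time $t_{m-1}$ on. Hence $R_{j,m}(t_m)\ge V_j/n-V_j/(4n)$, which proves the claim.

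For $j=\pi(n)$, the claim and~\eqref{eq:net} give $u_j\ge(1/n-4\eps+6\eps-n\beta_1)V_j\ge\alpha V_j$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Against a non-adaptive adversary and for large $T$, beating random allocation by $\eps$ in ex-ante Pareto efficiency costs envy $\Theta(\min\{n\eps^3,\eps^2\}T)$. The barrier found by Zeng and Psomas thus survives a polynomial tolerance for envy. For proportionality, the exponent $n+1$ that appears in their proof is the correct one.

\paragraph{Computation.}
All three rules use a number of arithmetic operations per item that is polynomial in $n$. Algorithm~\ref{alg:water} sorts the values, keeps no state, and does not need to know $T$. Algorithm~\ref{alg:earn} maintains $O(n^2)$ running sums.

\paragraph{Future directions.}
The constants in Theorem~\ref{thm:main} are far apart. We have an exact curve for welfare, but none for Pareto efficiency, even with two agents. Theorem~\ref{thm:prop} fixes $n$, and it would be interesting to know the tradeoff for proportionality uniformly in $n$. When $n$ is much larger than $1/\eps$, our lower bound uses agents whose values are extremely small, so a lower bound on the total values might permit better algorithms. Finally, our instance is tailored to the rule. How much of the cost remains if the sequence is known in advance, but envy must be small after every item?

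\appendix

\section{The Lower Bound for Proportionality}\label{app:prop}

We check that the block argument of~\cite{ZP20} needs only proportionality.

\begin{proof}[Proof of Theorem~\ref{thm:prop}, lower bound]
Consider an $E$-proportional rule. Let $B=\lfloor T/n\rfloor\ge T/(2n)$ and $\sigma=\eps/2$. Present $n$ blocks of $B$ items, followed by worthless items. Agent $i$ has value $1$ for each item of block $i$, and value $\sigma$ for each item of the other blocks.

Let $B/n+d_{im}$ be the quantity of block $m$ that agent $i$ receives. Let $H_m=\max_{i,\,l\le m}|d_{il}|$, with $H_0=0$. Proportionality at the end of block $m$ gives $d_{im}\ge-(E+nH_{m-1})/\sigma$ for every $i$. Since $\sum_id_{im}=0$, it follows that $H_m\le n(E+nH_{m-1})/\sigma$. By induction, $H_n\le(2n^2/\sigma)^nE$. Thus every agent has
\[
u_i\le\frac Bn+\frac{\eps B}2+n\Big(\frac{4n^2}\eps\Big)^nE .
\]
If $E=c_n\eps^{n+1}T$ for a small enough $c_n>0$, this is less than $(1/n+\eps)B$. Giving block $i$ to agent $i$ gives everyone utility $B$, so the rule is not $(1/n+\eps)$-Pareto efficient.
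\end{proof}

\end{document}
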